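\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Sharp Recovery Thresholds for Compressible Signals\\ with Random Support and Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
We determine how many entries of a compressible signal an adversary may overwrite before stable recovery becomes impossible, when the $k$ dominant transform coefficients lie in a uniformly random set. The coefficient values are arbitrary, the adversary sees the signal, and the decoder is not told the support. For the Fourier and cosine transforms of large prime length $n$, and $k\le n^{1-\eta}$ with $\eta>0$ fixed, every fixed fraction below $1/2$ can be corrected with an error constant independent of $n$. The fraction $1/2$ is optimal, and for the Fourier transform so is the restriction on $k$. For the Fourier transform of length $2^r$ the threshold is instead a staircase in $\log k/\log n$, with steps $1/4,1/8,1/16,\dots$. Both results follow from an uncertainty principle for random spectra of size at most $n^{1-\eta}$ on an arbitrary finite abelian group. Its proof rests on a central limit theorem that holds simultaneously for all signals with small coefficients on such a spectrum. The results are information-theoretic: the decoder is an exhaustive search, and its error constant comes from a compactness argument.

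\section{Introduction}
Suppose that a signal with $n$ entries is well approximated by $k$ Fourier coefficients, and that an adversary replaces $t$ of its entries by arbitrary values. How large can $t$ be if the signal is still to be recovered? Bafna, Murtagh and Vyas \cite{BMV} and Dhaliwal and Hambrook \cite{DH} studied this question in order to remove $\ell_0$ attacks from the inputs of a classifier. Their guarantees require $kt=O(n)$. For the worst support this is necessary, since $k$ consecutive frequencies carry a signal whose energy is concentrated on about $n/k$ entries. In the experiments of \cite{DH}, however, recovery survived much larger budgets. The authors suggested that typical vectors may behave better than the worst ones, and left the analysis open.

We find the exact answer for typical supports when computation is unrestricted. The only randomness is in the positions of the $k$ coefficients. Their values, the corrupted positions and the corrupted values may all be chosen afterwards. In this model Bourgain's $\Lambda(p)$ theorem \cite{Bourgain} implies that a small constant fraction of corruptions can be corrected when $k\le n^{1-\eta}$. That theorem holds for every bounded orthonormal system, whereas the true threshold turns out to depend on the arithmetic of $n$. To find it we have to describe the distribution of the values of every signal on a random spectrum, and not only bound its moments. We prove the following.
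\begin{enumerate}
\item For the Fourier and cosine transforms of large prime side length, in one or two dimensions, the threshold is $t=n/2$ for almost every support of size at most $n^{1-\eta}$.
\item For the Fourier transform of length $2^r$ and $k=\lfloor n^{1-\eta}\rfloor$, the threshold is $t=2^{-j-2}n$ when $2^{-j-1}<\eta<2^{-j}$.
\item On every finite abelian group, a random spectrum of size at most $n^{1-\eta}$ has the following property with high probability. If one of its signals is nearly zero on some fraction of the entries, then one of its nonzero signals is exactly zero on nearly the same fraction.
\item On such a spectrum, every real signal whose Fourier coefficients are all small is approximately a Gaussian with an almost periodic variance.
\end{enumerate}

Section \ref{main} contains the precise statements and a comparison with earlier work. Section \ref{unp} isolates the one property of random sets that we use. From it we derive the central limit theorem in Section \ref{gauss} and the uncertainty principle in Section \ref{unc}. The recovery thresholds are proved in Section \ref{tls}, and Section \ref{concl} lists what remains open.

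\subsection*{Notation}
For $x\in\C^n$ and a set $S$ of indices, $x_S$ agrees with $x$ on $S$ and is zero on the complement $\overline S$. The number of nonzero entries of $x$ is $\|x\|_0$, and $\|x\|_2$ is its Euclidean norm.

Throughout, $G$ is an abelian group of order $n$ with uniform probability measure $\mu$. Integrals and the norms $\|\cdot\|_{L^p}$ refer to $\mu$. The dual group $\Gamma$ is written additively, and $\chi_s$ is the character indexed by $s\in\Gamma$. For $f:G\to\C$ we put $\hat f(s)=\int f\overline{\chi_s}$, call $\spec f=\supp\hat f$ the spectrum of $f$, and define
\[
\|f\|_A=\sum_s|\hat f(s)|,\qquad \|f\|_U=\max_s|\hat f(s)|.
\]
We use freely that $\|f\|_U\le\|f\|_{L^2}\le\|f\|_{L^\infty}\le\|f\|_A$ and
\[
\|fg\|_A\le\|f\|_A\|g\|_A,\qquad \|fg\|_U\le\|f\|_A\|g\|_U,\qquad \|f\|_{L^2}^2\le\|f\|_A\|f\|_U.
\]
Convolution on $\Gamma$ uses counting measure. Logarithms are natural.

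\section{Main Results}\label{main}
We first fix the model, then state the theorems, and then discuss earlier work.

\subsection{Defending a Support}
Let $F\in\C^{n\times n}$ be unitary. We observe $y=F\hat x+e+w$, where $e$ is sparse and of arbitrary size, and $w$ accounts for noise bounded in $\ell_2$-norm or $\ell_\infty$-norm. A decoder is any map $\mathcal D:\C^n\to\C^n$. We say that $\mathcal D$ \emph{defends} the support $S$ with budget $t$ and constant $C$ if
\begin{equation}\label{defend}
\|\mathcal D(F\hat x+e+w)-\hat x_S\|_2\le C\left(\|\hat x_{\overline S}\|_2+\|w\|_2\right)
\end{equation}
for all $\hat x,w\in\C^n$ and all $e$ with $\|e\|_0\le t$. When $S$ indexes the $k$ largest entries of $\hat x$, this is the type of bound sought in \cite{BMV,DH}. We ask for one decoder that defends almost every support of size $k$, with $C$ independent of $n$.

The columns of $F$ will be the basis vectors of the Discrete Fourier Transform (DFT) or of the Discrete Cosine Transform (DCT) of type II. For the general results we allow nonuniform and dependent choices of frequencies. A random set $S\subseteq\Gamma$ is \emph{$\eta$-spread} if
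\[
\Prob(Q\subseteq S)\le n^{-\eta|Q|}\qquad\text{for every }Q\subseteq\Gamma .
\]
A uniformly random set of size $k\le n^{1-\eta}$ is $\eta$-spread.

\subsection{Results}

\begin{theorem}[Prime side length]\label{prime}
Let $0<\eta<1$ and $0<\alpha<1/2$. There are $C$ and $p_0$, depending only on $\eta$ and $\alpha$, with the following property. Let $p\ge p_0$ be prime, and let $F$ be the DFT or the DCT of length $n=p$, or on a $p\times p$ grid with $n=p^2$. Then there is a decoder which, for every $k\le n^{1-\eta}$, defends all but a fraction $1/n$ of the supports of size $k$ with budget $\alpha n$ and constant $C$.

With budget $\lceil n/2\rceil$, no decoder defends any nonempty support, whatever the constant.
\end{theorem}

For example, if $k\approx n^{0.99}$, the condition $kt=O(n)$ allows about $n^{0.01}$ corruptions. Theorem \ref{prime} allows $0.49n$ on almost every support. For lengths that are powers of two the answer is different.

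\begin{theorem}[Length a power of two]\label{dyadic}
Let $j\ge0$ be an integer and $2^{-j-1}<\eta<2^{-j}$. Let $F$ be the DFT of length $n=2^r$, let $k=\lfloor n^{1-\eta}\rfloor$, and let $r\to\infty$.
\begin{enumerate}
\item If $0<\alpha<2^{-j-2}$, some decoder defends a fraction $1-o(1)$ of the supports of size $k$ with budget $\alpha n$ and a constant depending only on $\eta$ and $\alpha$.
\item With budget $2^{-j-2}n$, no decoder defends more than a fraction $1/2+o(1)$ of these supports, whatever the constant.
\end{enumerate}
\end{theorem}

The next result shows that the constant for the DFT must grow at least exponentially in $1/\eta$. In particular, if $k=n^{1-o(1)}$, then no fixed positive fraction can be corrected with a bounded constant, even by a decoder that knows the support.

\begin{theorem}[Limit on the sparsity]\label{dense}
Fix $0<\alpha<1/2$, an integer $\ell\ge2$ and $0<\eta<1/\ell$. Let $F$ be the DFT of length $n\to\infty$ and let $k\ge n^{1-\eta}$. For a fraction $1-o(1)$ of the supports $S$ of size $k$, every decoder that defends $S$ with budget $\alpha n$ has constant $C\ge \ell^{-1/2}\cos(\pi\alpha/4)^{1-\ell}-1$.
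\end{theorem}

The positive results come from an uncertainty principle. For $S\subseteq\Gamma$ and $h\ge1$, consider the nonzero functions whose spectrum lies both in $S$ and in a coset of a subgroup of order at most $h$. Let $\zeta_h(S)$ be the largest measure of the zero set of such a function, with $\zeta_h(\emptyset)=0$.

\begin{theorem}[Uncertainty principle]\label{up}
For $0<\eta<1$ and $\epsilon>0$ there are $c>0$ and $h\ge 1$ with the following property. Let $G$ be any abelian group of order $n$, and let $S\subseteq\Gamma$ be $\eta$-spread. With probability at least $1-1/n$,
\begin{equation}\label{upeq}
\|f1_E\|_{L^2}\ge c\|f\|_{L^2}
\end{equation}
for every $f$ with $\spec f\subseteq S$ and every $E\subseteq G$ with $\mu(E)\ge\zeta_h(S)+\epsilon$.
\end{theorem}

By the definition of $\zeta_h(S)$, the condition on $E$ is optimal up to $\epsilon$. If all prime factors of $n$ exceed $h$, then $\zeta_h(S)=0$, and \emph{every} set of $\epsilon n$ entries carries a fixed share of the energy of \emph{every} signal on $S$. The main step in the proof is our last result.

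\begin{theorem}[Uniform central limit theorem]\label{clt}
For $0<\eta<1$ there are $C=C(\eta)$ and numbers $\rho(\eta,\kappa)>0$, $0<\kappa<1$, with the following property. Let $G$ be any abelian group of order $n$, and let $S\subseteq\Gamma$ be $\eta$-spread. With probability at least $1-1/n$, for every $\kappa$ and every real function $X$ with
\[
\spec X\subseteq S\cup(-S),\qquad \|X\|_{L^2}\le1,\qquad\|X\|_U\le\rho(\eta,\kappa),
\]
there is a real function $V$ such that
\[
\|V\|_A\le C,\qquad\|X^2-V\|_U\le\kappa,\qquad
\big\|e^{\ii\theta X}-e^{-\theta^2V/2}\big\|_U\le\kappa\quad\text{for }|\theta|\le1/\kappa.
\]
\end{theorem}

Thus $X$ is distributed approximately as a centered Gaussian with variance $V$, also when it is tested against any character. Suppose in addition that $\|X^2-1\|_U\le\kappa$. Then $\|V-1\|_{L^2}^2\le2(C+1)\kappa$, and the values of $X$ are approximately standard normal.

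\subsection{Comparison to Related Work}
The guarantees of \cite{BMV,DH} hold for every support and are achieved in polynomial time. They stop at $kt=O(n)$, the scale of the uncertainty principle of Donoho and Stark \cite{DS}. For the DFT of prime length, Tao's inequality $|\supp f|+|\spec f|\ge n+1$ \cite{Tao} gives uniqueness far beyond this scale, but no stability. Theorem \ref{up} is a stable form of that inequality for almost every spectrum of size at most $n^{1-\eta}$.

Probabilistic guarantees beyond $kt=O(n)$ appear in \cite{CR,Tropp,PBS}. They use random signs or phases, or bound the failure probability for one corruption set at a time. Chen and De \cite{CD} correct any fraction below $1/2$ of randomly located outliers. On the torus they also treat adversarial locations, assuming that the Fourier coefficients lie on a fixed lattice. Our coefficients and locations are unrestricted.

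The closest results in our model come from the $\Lambda(p)$ theorem of Bourgain \cite{Bourgain}; see also \cite{Talagrand}, the recent proof in \cite{BIK}, and the applications to recovery in \cite{IM}. For a random spectrum of size at most $n^{1-\eta}$, that theorem gives $\|f\|_{L^q}\le K\|f\|_{L^2}$ with $q>2$ and $K$ depending on $\eta$. H\"older's inequality then yields \eqref{upeq} when the complement of $E$ has sufficiently small measure. Theorem \ref{dyadic} shows that no argument using only a bound $|F_{ij}|^2=O(1/n)$ can prove Theorem \ref{prime}. In the language of Fickus and Mixon \cite{FM}, Theorem \ref{up} says that random harmonic frames of large prime size $n$ and dimension at most $n^{1-\eta}$ are numerically robust at every fixed erasure rate below one. Wang \cite{Wang} proved such a statement for Gaussian frames, whose entries are independent.

On the circle, Nazarov \cite{Nazarov} proved an inequality of the form \eqref{upeq} for spectra in which every nonzero difference has boundedly many representations. His constant depends on $E$ only through its measure. Such spectra have $O(\sqrt n)$ elements in an interval of length $n$. Miheev \cite{Miheev} and Hare \cite{Hare} treated $\Lambda(q)$ sets with $q>2$, with a constant that depends on the set $E$ itself. This is not enough against an adversary, who chooses $E$ after seeing the signal. In Section \ref{unc} we borrow the splitting of a spectrum into small clusters from their work, and the use of nearby translates from Nazarov's.

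Central limit theorems are classical for lacunary series \cite{SZ} and are known for random subsequences with coefficients fixed in advance \cite{BG}. In Theorem \ref{clt} the coefficients may depend on the random spectrum. Its proof combines the products of Salem and Zygmund \cite{SZ}, Stein's characterization of the Gaussian \cite{Stein}, and Maurey's sampling method, as used for instance in \cite{RV}. Union bounds over short descriptions are standard in this area \cite{Bourgain,RV,BIK}. The new step is Lemma \ref{stein}. It shows that any non-Gaussian behavior would allow a small sample of the frequencies to predict many of the others.

\section{Unpredictability Property}\label{unp}
The following definition says that $y$ frequencies can point to only $O(y)$ elements of $S$.

\begin{defn}
Let $L\ge1$ be an integer. A set $S\subseteq\Gamma$ is \emph{$L$-unpredictable} if the following hold for all $y\ge1$ and all $u,s_1,\dots,s_y\in\Gamma$.
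\begin{enumerate}
\item[(U1)] If $y\le(\log n)/L$, at most $Ly$ elements of $S$ have the form $\sum_j\varepsilon_js_j$ with $\varepsilon_j\in\{0,\pm1\}$.
\item[(U2)] If $R=\prod_{j=1}^y(1+\ii\re(c_j\chi_{s_j}))$ with $c_j\in\C$ and $|c_j|\le1$, then at most $Ly$ elements $s\in S$ satisfy
$|\hat R(s+u)|>n^{-1/L}y^{-1/2}\|R\|_{L^2}$.
\end{enumerate}
\end{defn}

The property passes to subsets and to $-S$, and it becomes weaker as $L$ grows. The union of \emph{any} two $L$-unpredictable sets is $2L$-unpredictable. This last fact will let the decoder work without knowing the support.

\begin{lemma}\label{random}
Let $0<\eta<1$ and $L=\lceil44/\eta\rceil$. An $\eta$-spread set is $L$-unpredictable with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Both conditions are trivial if $Ly\ge n$, so assume $n>44$ and $y<n$. In (U2), round the real and imaginary parts of each $c_j$ toward zero to multiples of $n^{-3}$, and call the resulting product $R'$. Every factor of $R$ has modulus at least one, so $|R'-R|\le4n^{-2}|R|$ pointwise. Put $\tau=n^{-1/L}y^{-1/2}\ge1/n$. Every $s$ counted in (U2) belongs to the list
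\[
\{s\in\Gamma:|\widehat{R'}(s+u)|>\tfrac12\tau\|R'\|_{L^2}\},
\]
which has at most $4yn^{2/L}$ elements by Parseval's identity. A rounded coefficient takes at most $n^7$ values, so there are at most $n^{9y}$ such lists. Condition (U1) involves at most $n^y$ further lists, each of size at most $3^y\le n^{2/L}$.

A fixed list $\mathcal L$ contains $Ly$ elements of $S$ with probability at most
\[
\binom{|\mathcal L|}{Ly}n^{-\eta Ly}\le\left(\frac{4en^{2/L}}{L}\right)^{Ly}n^{-44y}\le n^{-42y}.
\]
The total failure probability is at most $\sum_{y\ge1}2n^{-33y}\le1/n$.
\end{proof}

For a symmetric set $D\subseteq\Gamma$, join two frequencies when their difference lies in $D$. The \emph{$D$-clusters} of a set of frequencies are the connected components of the graph induced on it.

\begin{lemma}\label{clusters}
Let $S$ be $L$-unpredictable, $d=2L+1$, $n\ge e^{2dL}$, and $D\subseteq\Gamma$.
\begin{enumerate}
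\item[(a)] A set of $d$ frequencies has fewer than $d^3$ translates inside $S$, counted by translation vector.
\item[(b)] At most $d^3|D|^d$ elements $s\in\Gamma$ satisfy $|(s+D)\cap S|\ge d$.
\item[(c)] If $D=-D$, the number of elements of $S$ in $D$-clusters of size at least $d$ is bounded in terms of $d$ and $|D|$.
\end{enumerate}
\end{lemma}
\begin{proof}
A translate of a $d$-element set meets at most $d^2$ translates. From $d^3$ translates we could therefore choose $d$ disjoint ones. Their $d^2>2dL$ elements are sums formed from $2d$ frequencies, contrary to (U1). This proves (a). Part (b) follows by applying (a) to each $d$-element subset of $D$. For (c), apply (b) to the set of sums of $d$ elements of $D\cup\{0\}$.
\end{proof}

\section{Gaussian Approximation}\label{gauss}
For centered jointly Gaussian variables, $\E[ge^{\ii X}]=\ii\,\E[gX]\,\E[e^{\ii X}]$. We first prove an approximate form of this identity, in which a structured part $\Theta$ of the product $gX$ replaces the covariance. We then integrate it.

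Every real function can be written as a sum of \emph{terms}
\[
X=\sum_jX_j,\qquad X_j=\re(b_j\chi_{s_j}),\qquad b_j\neq0,
\]
where the sets $\{\pm s_j\}$ are disjoint and $b_j$ is real if $2s_j=0$. Then $\|X_j\|_A=|b_j|\le2\|X\|_U$ and $\sum_j|b_j|^2\le2\|X\|_{L^2}^2$.

\begin{lemma}\label{stein}
Let $S=-S$ be $L$-unpredictable, and put $d=2L+1$ and $a=1/(40(d+1))$. For $\xi\ge1$ and $\kappa>0$ there is $m_0=m_0(L,\xi,\kappa)$ with the following property. Let $m_0\le m\le2n$ and $B\ge m^{1/2-a}$. Let $X$ and $g$ be real functions with spectra in $S$, write $W=\spec g$, and suppose that
\[
\|X\|_{L^2}\le\xi,\quad\|X\|_U\le\tfrac14,\quad\|X\|_A\le B,\qquad|W|\le2m,\quad\|g\|_U\le2B/m.
\]
With $\lambda=m^{-4a}$, define
\[
\omega(r)=\sum_{s\in W}|\hat X(s-r)|,\qquad D=\{r:\omega(r)>\lambda B\},\qquad\Theta=\sum_{r\in D}\widehat{gX}(r)\chi_r.
\]
Then $\Theta$ is real, and
\begin{equation}\label{steineq}
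\|\Theta\|_A\le\frac{4dB^2}m,\qquad\|gX-\Theta\|_U\le\frac{\kappa B^2}m,\qquad\|(g-\ii\Theta)e^{\ii X}\|_U\le\frac{\kappa B^2}m.
\end{equation}
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants depending only on $L$ and $\xi$. We will choose a large number $\Lambda=\Lambda(L,\xi,\kappa)$. Constants in $O(\cdot)$ may also depend on $\Lambda$, and $m_0$ is large in terms of all these parameters. Since $n\ge m_0/2$, Lemma \ref{clusters} applies.

\emph{Step 1: the structured part.}
Let $D'\subseteq\Gamma$ have at most $N=\lceil2d/\lambda\rceil$ elements, and consider the pairs $(s,s')\in S^2$ with $s-s'\in D'$. Apply Lemma \ref{clusters}(b) to $D'$ and to $-D'$. After discarding at most $2d^3N^{d+1}\le m^{1/5}$ pairs, each frequency occurs fewer than $d$ times in each coordinate. The triangle and Cauchy--Schwarz inequalities then give, for every $P\subseteq S$,
\begin{equation}\label{degree}
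\sum_{s\in P}\sum_{r\in D'}|\hat X(s-r)|\le d\min\{B,\xi\sqrt{|P|}\}+m^{1/5}.
\end{equation}
In particular $\sum_{r\in D'}\omega(r)\le2dB$. Hence $D$ cannot contain $N$ elements, and these statements apply to $D'=D$. The set $D$ is symmetric, so $\Theta$ is real. Since $|\widehat{gX}(r)|\le(2B/m)\omega(r)$, the first two bounds in \eqref{steineq} follow.

\emph{Step 2: passing to a product.}
Write $X$ as a sum of terms, so that $|b_j|\le1/2$, and let $\Pi=\prod_j(1+\ii X_j)$. Then $|\Pi|\le e^{\xi^2}$. The power series of the logarithm gives $\|\ii X_j-\log(1+\ii X_j)\|_A\le|b_j|^2$, and so $\|e^{\ii X}/\Pi\|_A\le e^{2\xi^2}$. It is therefore enough to bound the Fourier coefficients of $(g-\ii\Theta)\Pi$. Fix $u\in\Gamma$. The coefficient at $u$ is $\sum_{s\in W}\hat g(-s)q(s)$, where
\begin{equation}\label{qdef}
q(s)=\hat\Pi(s+u)-\ii\sum_{r\in D}\hat X(s-r)\hat\Pi(r+u).
\end{equation}
We will show that
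\begin{equation}\label{qgoal}
\sum_{s\in W}|q(s)|\le CB/\sqrt\Lambda.
\end{equation}
The third bound in \eqref{steineq} then follows by taking $\Lambda$ large.

\emph{Step 3: sampling the factors.}
Put $\beta=\Lambda/B\le1$ and $p_j=\min\{1,|b_j|/\beta\}$. Let $z_j$ be independent variables, equal to $1/p_j$ with probability $p_j$ and to zero otherwise. Write $z(s)=z_j$ for $s=\pm s_j$, and $z(s)=0$ outside $\spec X$. The product
\[
\Pi_z=\prod_j(1+\ii z_jX_j)
\]
has the form required in (U2). Its expected number of nontrivial factors is at most $B/\beta=B^2/\Lambda$. Let $v_j=|b_j|^2\Var z_j$. Then $v_j\le\beta|b_j|$, and $v_j=0$ unless $|b_j|<\beta$. Hence $\sum_jv_j\le\Lambda$ and
\begin{equation}\label{normz}
\E\|\Pi_z\|_{L^2}^2\le\prod_j(1+|b_j|^2+v_j)=O(1).
\end{equation}
Define $\Delta(s)$ by
\begin{equation}\label{predict}
\widehat{\Pi_z}(s+u)=q(s)+\ii\sum_{r\in D}z(s-r)\hat X(s-r)\hat\Pi(r+u)+\Delta(s).
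\end{equation}

\emph{Step 4: the sampling error.}
We claim that
\begin{equation}\label{variance}
\E\sum_{s\in W}|\Delta(s)|^2=O(\lambda).
\end{equation}
For a set $I$ of indices put $Y_I=\prod_{j\in I}\ii(z_j-1)X_j$. The scalar factors $\prod_{j\in I}(z_j-1)$ are orthogonal random variables, and
\[
\Pi_z=\Pi\sum_IY_I\prod_{j\in I}(1+\ii X_j)^{-1}.
\]
If $Y_I\ne0$, the last product differs from $1$ by at most $|I|\beta$. Consequently
\[
\E\Big\|\Pi_z-\Pi\sum_IY_I\Big\|_{L^2}^2\le C\beta^2\sum_{l\ge1}\frac{l^2\Lambda^l}{l!}=O(\beta^2)=O(\lambda).
\]
By Parseval's identity we may thus replace $\Pi_z$ by $\Pi\sum_IY_I$ in proving \eqref{variance}. After this replacement, \eqref{qdef} and \eqref{predict} give $\Delta=\Delta_1+\Delta_2$, where
\[
\Delta_1(s)=\ii\sum_{r\notin D}(z(s-r)-1)\hat X(s-r)\hat\Pi(r+u),\qquad
\Delta_2(s)=\sum_{|I|\ge2}\widehat{\Pi Y_I}(s+u).
\]
Let $\pi_j=|\widehat{X_j}|/|b_j|$, a probability measure on $\{\pm s_j\}$, and let $v=\sum_jv_j\pi_j$. The function $v$ is symmetric, has total mass at most $\Lambda$, and satisfies $v\le\beta^2$ and $v\le\beta|\hat X|$. Thus $v*1_W\le\Lambda$ everywhere, and $v*1_W\le\beta\omega\le\lambda\Lambda$ outside $D$. It follows that
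\[
\max_r\,(v*v*1_W)(r)\le\lambda\Lambda^2+|D|\beta^2\Lambda=O(\lambda+m^{6a-1})=O(\lambda).
\]
Now use orthogonality in $I$, followed by Jensen's inequality for the convolution of the measures $\pi_j$ with $j\in I$. This gives
\begin{align*}
\E\sum_{s\in W}|\Delta_1(s)|^2&\le\sum_{r\notin D}|\hat\Pi(r+u)|^2(v*1_W)(r)=O(\lambda),\\
\E\sum_{s\in W}|\Delta_2(s)|^2&\le\sum_{l\ge2}\frac1{l!}\sum_r|\hat\Pi(r+u)|^2(v^{*l}*1_W)(r)
\le O(\lambda)\sum_{l\ge2}\frac{\Lambda^{l-2}}{l!}=O(\lambda),
\end{align*}
which proves \eqref{variance}.

\emph{Step 5: using unpredictability.}
Let $y=\lceil4B^2/\Lambda\rceil$. By Markov's inequality, \eqref{normz} and \eqref{variance}, there is an outcome in which at most $y$ of the $z_j$ are nonzero, $\|\Pi_z\|_{L^2}=O(1)$, and $\sum_W|\Delta|^2=O(\lambda)$. Fix this outcome.

Let $P$ consist of the $s\in W$ for which either $|\widehat{\Pi_z}(s+u)|>n^{-1/L}y^{-1/2}\|\Pi_z\|_{L^2}$, or $z(s-r)\ne0$ for some $r\in D$. By (U2) and Step 1,
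\[
|P|\le Ly+2dy+m^{1/5}\le CB^2/\Lambda.
\]
For $s\in W\setminus P$ the sum in \eqref{predict} vanishes. Since $n\ge m/2$ and $3a\le1/L$,
\[
\sum_{s\in W\setminus P}|q(s)|=O\big(m^{1-1/L}/B+\sqrt{m\lambda}\big)=O(m^{-a}B).
\]
On $P$ we use \eqref{qdef}, Parseval's identity and \eqref{degree} to get
\[
\sum_{s\in P}|q(s)|\le C\big(\sqrt{|P|}+m^{1/5}\big)\le CB/\sqrt\Lambda.
\]
These two bounds give \eqref{qgoal}.
\end{proof}

\begin{theorem}\label{cltdet}
The conclusion of Theorem \ref{clt} holds for every $L$-unpredictable set $S$, with $C$ and $\rho$ depending on $L$ in place of $\eta$.
\end{theorem}
\begin{proof}
After doubling $L$ we may assume $S=-S$. We first prove the following claim. Given $\xi\ge1$ and $\kappa'>0$, if $X$ is real, $\spec X\subseteq S$, $\|X\|_{L^2}\le\xi$, and $\|X\|_U$ is small enough in terms of $L,\xi,\kappa'$, then some real $V$ satisfies
\begin{equation}\label{claim}
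\|V\|_A\le C_L\xi^2,\qquad\|X^2-V\|_U\le\kappa',\qquad\|e^{\ii X}-e^{-V/2}\|_U\le\kappa'.
\end{equation}
Here $C_L$ denotes constants depending only on $L$.

Order the terms of $X$ by decreasing $|b_j|$. For $l\ge0$ let $m_l=2^l$, and let $f_l$ be the sum of the first $m_l$ terms. Put $g_l=f_l-f_{l-1}$, with $g_0=f_0$, and
\[
B_l=m_l^{1/2-a}+\|f_l\|_A.
\]
The ordering gives $\|g_l\|_U\le2B_l/m_l$. Also $\|f_l\|_A/\sqrt{m_l}\le\sqrt2\sum_{i\le l}2^{-(l-i)/2}\|g_i\|_{L^2}$. By Young's convolution inequality,
\begin{equation}\label{hardy}
\sum_lB_l^2/m_l\le C_L\xi^2.
\end{equation}

Let $\kappa''>0$, and choose $l_0$ with $m_{l_0}\ge m_0(L,\xi,\kappa'')$. Join $f_{l_0}$ to $X$ by the piecewise linear path
\[
X_\tau=f_{l-1}+(\tau-l+1)g_l\qquad(l-1\le\tau\le l,\ \ l>l_0),
\]
which stops when no terms are left. If $g_l\neq0$ then $m_l\le2n$, so Lemma \ref{stein} applies to $X_\tau$, $g_l$, $m_l$ and $B_l$. The resulting function $\Theta_\tau$ is piecewise continuous in $\tau$. Put $V_\tau=2\int_{l_0}^\tau\Theta_{\tau'}\,d\tau'$. By \eqref{steineq} and \eqref{hardy}, $\|V_\tau\|_A\le C_L\xi^2$. On the $l$th segment,
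\[
\frac{d}{d\tau}(X_\tau^2-V_\tau)=2(g_lX_\tau-\Theta_\tau),\qquad
\frac{d}{d\tau}e^{\ii X_\tau+V_\tau/2}=\ii(g_l-\ii\Theta_\tau)e^{\ii X_\tau}e^{V_\tau/2}.
\]
Both derivatives have $U$-norm at most $2e^{C_L\xi^2}\kappa''B_l^2/m_l$. At the start of the path, $V_{l_0}=0$ and $\|f_{l_0}\|_{L^\infty}\le2m_{l_0}\|X\|_U$. Let $V$ be the final value of $V_\tau$. By \eqref{hardy}, we can make $\|X^2-V\|_U$ and $\|e^{\ii X+V/2}-1\|_U$ as small as we wish, by taking first $\kappa''$ and then $\|X\|_U$ small. Multiplying by $e^{-V/2}$, whose $A$-norm is at most $e^{C_L\xi^2}$, proves \eqref{claim}.

Now let $\|X\|_{L^2}\le1$. Apply the claim to $X$ with $\xi=1$ to get $V$, and to $\theta X$ with $\xi=1/\kappa$ to get $V^{(\theta)}$. The difference $V^{(\theta)}-\theta^2V$ has $A$-norm at most $2C_L\kappa^{-2}$ and $U$-norm at most $2\kappa'\kappa^{-2}$. Its $L^2$-norm therefore tends to zero with $\kappa'$, uniformly for $|\theta|\le1/\kappa$. Both functions are bounded by $C_L\kappa^{-2}$, so the $L^2$-norm of $e^{-V^{(\theta)}/2}-e^{-\theta^2V/2}$ also tends to zero. A small enough $\kappa'$ completes the proof.
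\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{clt}}]
Combine Lemma \ref{random} with Theorem \ref{cltdet}.
\end{proof}

\section{Uncertainty Principle}\label{unc}
We need one result from the theory of Sidon sets. A set of characters is \emph{quasi-independent} if it satisfies no nontrivial relation with coefficients in $\{0,\pm1\}$.

\begin{theorem}[Pisier \cite{Pisier}; Rudin {\cite[Theorem 5.7.7]{Rudin}}]\label{sidon}
Let $\Sigma$ be a set of nontrivial characters of a compact abelian group. Suppose that every finite $Q\subseteq\Sigma$ has a quasi-independent subset of size at least $|Q|/L$. Then $\Sigma$ is a Sidon set. In particular, there is a constant $C$ such that $\|g\|_{L^4}\le C\|g\|_{L^2}$ for all $g\in L^2$ with spectrum in $\Sigma$.
\end{theorem}

We also use the following identity. Let $w$ be a real trigonometric polynomial with spectrum $D$, and split $g\in L^2$ into its parts $g_Q$ on the $D$-clusters $Q$ of $\spec g$. All cross terms vanish, so
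\begin{equation}\label{split}
\int w|g|^2=\sum_Q\int w|g_Q|^2.
\end{equation}

\begin{theorem}\label{updet}
The conclusion of Theorem \ref{up} holds for every $L$-unpredictable set $S$, with $c$ and $h$ depending only on $L$ and $\epsilon$.
\end{theorem}
\begin{proof}
Suppose not. Then for $\nu=1,2,\dots$ there are groups $G_\nu$, $L$-unpredictable sets $S_\nu$, functions $f_\nu$ with spectrum in $S_\nu$, and sets $E_\nu$ such that
\[
\|f_\nu\|_{L^2}=1,\qquad\|f_\nu1_{E_\nu}\|_{L^2}\to0,\qquad\mu(E_\nu)\ge\zeta_\nu(S_\nu)+\epsilon.
\]
We pass to subsequences freely, keeping the original indices. Assume $\mu(E_\nu)\to\gamma$, so that
\begin{equation}\label{contra}
\limsup\zeta_\nu(S_\nu)\le\gamma-\epsilon.
\end{equation}
Call a sequence $(P_\nu)$ \emph{degenerate} if $\spec P_\nu\subseteq S_\nu$, $\|P_\nu\|_{L^2}=1$, and $\liminf\mu(|P_\nu|\le\lambda)\ge\gamma$ for every $\lambda>0$. The sequence $(f_\nu)$ is degenerate.

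\emph{Step 1: limit groups.}
Suppose that for each $\nu$ we have a list $s_{\nu,1},s_{\nu,2},\dots$ of distinct elements of $S_\nu$, whose length is constant or tends to infinity. Along a subsequence, each integer relation among finitely many of the $s_{\nu,j}$ is eventually true or eventually false. The eventually true relations form a group. Let $K$ be its annihilator in the product of circles indexed by $j$. Then $K$ is a compact abelian group, and we write $\mu_K$ for its Haar measure. Its coordinate characters $\psi_j$ are distinct, generate its dual, and satisfy exactly the eventually true relations. The finite-dimensional distributions of $(\chi_{s_{\nu,j}})_j$ converge to those of $(\psi_j)_j$, because their Fourier coefficients converge.

\emph{Step 2: no degenerate sequence has boundedly many frequencies.}
Suppose $P_\nu=\sum_{j\le J}a_{\nu,j}\chi_{s_{\nu,j}}$ is degenerate, with $J$ fixed and $a_{\nu,j}\to a_j$. Then $P=\sum_ja_j\psi_j$ is nonzero and $\mu_K(P=0)\ge\gamma$. The identity component $K_0$ of $K$ is a torus, possibly trivial, of finite index $b$. On each coset of $K_0$, the trigonometric polynomial $P$ vanishes either identically or on a null set.

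Choose $j_0$ with $a_{j_0}\ne0$, and let $J_0$ be the set of $j$ for which $\psi_j=\psi_{j_0}$ on $K_0$. Distinct characters of $K_0$ are linearly independent. Hence $\sum_{j\in J_0}a_j\psi_j$ vanishes on every coset on which $P$ vanishes identically, and so on a set of measure at least $\gamma$.

For $j\in J_0$ we have $(\psi_j/\psi_{j_0})^b=1$, so $b(s_{\nu,j}-s_{\nu,j_0})=0$ for large $\nu$. Thus $P'_\nu=\sum_{j\in J_0}a_j\chi_{s_{\nu,j}}$ has its spectrum in a coset of a subgroup of order at most $b^J$. The vectors $(\chi_{s_{\nu,j}-s_{\nu,j_0}})_{j\in J_0}$ take values in a fixed finite set and converge in distribution. Therefore $\lim\mu(P'_\nu=0)\ge\gamma$, contrary to \eqref{contra}.

It follows that $|\spec f_\nu|\to\infty$, so $|G_\nu|\to\infty$ and Lemma \ref{clusters} applies. Let $d=2L+1$. We will find a constant $C'$ such that, for every $\lambda\in(0,1)$ and all large $\nu$, some $P_\nu$ with spectrum in $S_\nu$ satisfies
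\begin{equation}\label{short}
|\spec P_\nu|<d,\qquad\|P_\nu\|_{L^2}=1,\qquad\mu(|P_\nu|\le\lambda^{1/4})\ge\gamma-C'\sqrt\lambda.
\end{equation}
A diagonal choice with $\lambda\to0$ then contradicts Step 2. Below, $C$ denotes constants independent of $\lambda$ and $\nu$.

Write $f_\nu=\sum_ja_{\nu,j}\chi_{s_{\nu,j}}$ in order of decreasing $|a_{\nu,j}|$. We may assume that $a_{\nu,j}\to a_j$ for each $j$. Put $\sigma^2=1-\sum_j|a_j|^2\ge0$.

\emph{Step 3: the case $\sigma>0$.}
Choose $M_\nu\to\infty$ so slowly that $\sum_{j\le M_\nu}|a_{\nu,j}-a_j|^2\to0$. Let $p_\nu$ be the sum of the first $M_\nu$ summands of $f_\nu$, and let $r_\nu=f_\nu-p_\nu$. Then $\|r_\nu\|_{L^2}\to\sigma$ and $\|r_\nu\|_U\to0$. Theorem \ref{cltdet} gives real functions $V'_\nu$ of bounded $A$-norm such that, for every fixed $\theta$,
\[
\|(\re r_\nu)^2-V'_\nu\|_U\to0,\qquad\|e^{\ii\theta\re r_\nu}-e^{-\theta^2V'_\nu/2}\|_U\to0.
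\]
Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to zero below $\lambda/2$ and to one above $\lambda$. The functions $\varphi(V'_\nu)e^{\ii\theta\re p_\nu}$ can be approximated in $L^2$, to any fixed accuracy, by functions of bounded $A$-norm. To see this, replace $\varphi$ by a polynomial and $p_\nu$ by a fixed number of its summands. Hence
\[
\limsup_\nu\Big|\int\varphi(V'_\nu)e^{\ii\theta\re f_\nu}\Big|
=\limsup_\nu\Big|\int\varphi(V'_\nu)e^{\ii\theta\re p_\nu}e^{-\theta^2V'_\nu/2}\Big|\le e^{-\theta^2\lambda/4}.
\]
Average over a centered Gaussian $\theta$ of variance $R^2$. Since $\|f_\nu1_{E_\nu}\|_{L^2}\to0$, we obtain
\[
\limsup_\nu\mu(E_\nu\cap\{V'_\nu\ge\lambda\})\le\limsup_\nu\int\varphi(V'_\nu)e^{-R^2(\re f_\nu)^2/2}\le\E e^{-\theta^2\lambda/4}.
\]
The right side tends to zero as $R\to\infty$. The same argument applies to $\im r_\nu$ and gives functions $V''_\nu$. Since $\lambda$ was arbitrary, $V_\nu=V'_\nu+V''_\nu$ satisfies
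\begin{equation}\label{Vsmall}
\|V_\nu\|_A\le C,\qquad\big\||r_\nu|^2-V_\nu\big\|_U\to0,\qquad\liminf\mu(V_\nu\le\lambda)\ge\gamma\quad\text{for all }\lambda>0.
\end{equation}

Next let $\phi:\mathbb R\to[0,1]$ be continuous, equal to one below $\lambda$ and to zero above $2\lambda$. Approximate $\phi(V_\nu)$ by a fixed polynomial in $V_\nu$, discard its Fourier coefficients below a small fixed level, and square the result. This gives $w_\nu\ge0$ with $\|w_\nu-\phi(V_\nu)^2\|_{L^1}\le\lambda$, whose $A$-norm and number of frequencies are bounded independently of $\nu$. By \eqref{Vsmall}, for large $\nu$,
\[
\int w_\nu|r_\nu|^2=\int w_\nu V_\nu+o(1)\le C\lambda.
\]
Apply \eqref{split} with $D=\spec w_\nu$. By Lemma \ref{clusters}(c), the clusters of size at least $d$ contain boundedly many frequencies in total. They carry $o(1)$ of the energy of $r_\nu$, because $\|r_\nu\|_U\to0$. Since $\sigma>0$, the part of $r_\nu$ on some smaller cluster, normalized in $L^2$, is a function $P_\nu$ with $\int w_\nu|P_\nu|^2\le C\lambda$. As $|P_\nu|^2\le d$, it follows that $\int_{\{V_\nu\le\lambda\}}|P_\nu|^2\le C\lambda$. Markov's inequality and \eqref{Vsmall} give \eqref{short}.

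\emph{Step 4: the case $\sigma=0$.}
Form the limit group $K$ of the lists $(s_{\nu,j})_j$. Now $f_\nu$ converges in distribution to $g=\sum_ja_j\psi_j\in L^2(K)$, so $Z=\{g=0\}$ has measure at least $\gamma$. Infinitely many $a_j$ are nonzero, since otherwise $\sum_ja_j\chi_{s_{\nu,j}}$ would contradict Step 2.

Any finite collection of relations and non-relations among the $\psi_j$ holds among the $s_{\nu,j}$ for large $\nu$. This has two consequences for $\Sigma=\{\psi_j\}$. First, $\Sigma$ satisfies Lemma \ref{clusters}(a), and hence also (b) and (c) for finite $D$. Second, let $Q$ be a finite set of nontrivial characters in $\Sigma$, and let $Q'$ be a maximal quasi-independent subset. Every element of $Q$ is a $\{0,\pm1\}$-combination of $Q'$, so (U1) gives $|Q|\le L|Q'|$. By Theorem \ref{sidon}, the $L^4$- and $L^2$-norms are equivalent for functions with spectrum in $\Sigma$. The trivial character, if it occurs, only changes the constant.

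For an integer $M$, choose a neighborhood $O_M$ of zero in $K$ such that $\mu_K(Z\setminus(Z-x))\le1/(M(M+1))$ for $x\in O_M$. The translates $g(\cdot+x)$ with $x\in O_M$ span an infinite-dimensional space. Indeed, finitely many translates of $O_M$ cover $K$, and the closed span of all translates of $g$ contains each $\psi_j$ with $a_j\ne0$. Some linear combination $g_M$ of $M+1$ of these translates therefore has $L^2$-norm one and zero coefficients at $\psi_1,\dots,\psi_M$. It vanishes on $Z$ outside a set of measure $1/M$.

Choose a trigonometric polynomial $w\ge0$ on $K$ with $\|w-1_Z\|_{L^2}\le\lambda$. For large $M$, the Cauchy--Schwarz inequality gives
\[
\int w|g_M|^2\le(\lambda+M^{-1/2})\|g_M\|_{L^4}^2\le C\lambda.
\]
Only finitely many elements of $\Sigma$ lie in $(\spec w)$-clusters of size at least $d$, and for large $M$ none of them is in $\spec g_M$. By \eqref{split} there is a function $P$ with fewer than $d$ frequencies, all in $\Sigma$, such that $\|P\|_{L^2}=1$ and $\int w|P|^2\le C\lambda$. Hence $\int_Z|P|^2\le C\lambda$, and $\mu_K(|P|<\lambda^{1/4})\ge\gamma-C\sqrt\lambda$. Replace each $\psi_j$ in $P$ by $\chi_{s_{\nu,j}}$. Convergence in distribution gives \eqref{short}.
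\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{up}}]
Combine Lemma \ref{random} with Theorem \ref{updet}.
\end{proof}

\section{Least Trimmed Squares}\label{tls}
Our decoder is the least trimmed squares estimator of Rousseeuw \cite{Rousseeuw}, minimized over a family $\M$ of admissible supports.

\begin{algorithm}
\caption{Least Trimmed Squares over a family of supports}\label{LTS}
\textbf{Input:} An observation $y\in\C^n$, a unitary matrix $F$, a nonempty family $\M$ of supports, a budget $t$\\
\textbf{Output:} $x^{\#}\in\C^n$
\begin{algorithmic}[1]
\Procedure{LTS}{$y,F,\M,t$}
\State $(x^{\#},e^{\#})\gets\operatorname{arg\,min}\|y-Fz-e'\|_2$ subject to $\supp z\subseteq S'\in\M$, $\|e'\|_0\le t$
\State \textbf{return} $x^{\#}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{decoder}
Suppose that $\|(Fz)_E\|_2\ge c\|z\|_2$ whenever $|E|\ge n-2t$ and $\supp z$ lies in the union of two members of $\M$. Then Algorithm \ref{LTS} defends every $S\in\M$ with budget $t$ and constant $2/c$.
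\end{lemma}
\begin{proof}
The pair $(\hat x_S,e)$ is feasible and has residual at most $\delta=\|\hat x_{\overline S}\|_2+\|w\|_2$. Hence $\|F(x^{\#}-\hat x_S)+e^{\#}-e\|_2\le2\delta$. Restrict this vector to the complement $E$ of $\supp e\cup\supp e^{\#}$ and apply the hypothesis.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{prime}}]
Let $G=\Z_p$ or $\Z_p^2$, and index the columns of $F$ by $\Gamma$. For the DFT, if $\supp z\subseteq S$, then $Fz$ has spectrum in $\Sigma(S):=S$.

For the DCT we reorder the entries as in \cite{Makhoul}. In one dimension, entry $j\in\{0,\dots,p-1\}$ of column $s$ is proportional to $\cos(2\pi s(2j+1)/(4p))$. Exactly one of $\pm(2j+1)$ is congruent modulo $4p$ to a number $1+4x$, and $j\mapsto x$ is a bijection onto $\Z_p$. In the variable $x$, column $s$ is a multiple of $\cos(2\pi sx/p+\pi s/(2p))$, whose spectrum lies in $\{\pm s\}$. In two dimensions we do this in each coordinate. So if $\supp z\subseteq S$, then $Fz$ has spectrum in the set $\Sigma(S)$ obtained from $S$ by all changes of signs of coordinates.

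Let $S$ be uniformly random of size $k$. For either transform, the event $Q\subseteq\Sigma(S)$ forces $S$ to meet at least $|Q|/4$ prescribed disjoint sets of size at most four. For large $p$ its probability is at most $(4k/n)^{|Q|/4}\le n^{-\eta|Q|/8}$. Thus $\Sigma(S)$ is $(\eta/8)$-spread. Take the corresponding $L$ from Lemma \ref{random}, and let $\M$ consist of all $S$ for which $\Sigma(S)$ is $L$-unpredictable. This family contains all but a fraction $1/n$ of the supports of size $k$.

Let $c$ and $h$ be given by Theorem \ref{updet} for $2L$ and $\epsilon=1-2\alpha$, and take $p_0>h$. The only subgroup of $\Gamma$ of order at most $h$ is then trivial, so $\zeta_h=0$. For $S_1,S_2\in\M$ the set $\Sigma(S_1)\cup\Sigma(S_2)$ is $2L$-unpredictable. Lemma \ref{decoder} therefore applies with $t=\alpha n$.

For the converse, take $\hat x\ne0$ supported in $S$, and write $F\hat x=e_1-e_2$ with $\|e_1\|_0,\|e_2\|_0\le\lceil n/2\rceil$. On the input $F\hat x+e_2=e_1$, inequality \eqref{defend} would force the output to be both $\hat x$ and $0$.
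\end{proof}

For powers of two we need the size of exact zero sets. The following bound is known (see \cite{DVB}), and we include its short proof.

\begin{lemma}\label{two}
Let $i\ge0$. A nonzero function on $\Z_{2^r}$ with fewer than $2^{i+1}$ frequencies is nonzero on at least a fraction $2^{-i}$ of the points.
\end{lemma}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. View the function as a polynomial $P(z)=P_0(z^2)+zP_1(z^2)$ of degree less than $2^r$ on the $2^r$th roots of unity. If $P_0$ or $P_1$ is zero, apply the induction hypothesis to the other. Otherwise $i\ge1$ and one of them has fewer than $2^i$ terms. That polynomial is nonzero at a fraction at least $2^{-i+1}$ of the values of $z^2$. At each such value, $P(z)$ and $P(-z)$ are not both zero.
\end{proof}

Both lower bounds use the following observation. Fix $\ell<1/\eta$, and let $S$ be uniformly random of size $k\ge\lfloor n^{1-\eta}\rfloor$. Given $\lfloor n/\ell\rfloor$ disjoint blocks of size $\ell$, the set $S$ contains one of them with probability $1-o(1)$. Indeed, the expected number of contained blocks tends to infinity, and the containment events are pairwise negatively correlated, so Chebyshev's inequality applies.

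\begin{proof}[\textbf{Proof of Theorem \ref{dyadic}}]
Take $L$ from Lemma \ref{random}. Take $c$ and $h$ from Theorem \ref{updet} for $2L$ and $\epsilon=2^{-j-1}-2\alpha$. Let $\M$ consist of the $L$-unpredictable sets having fewer than $2^{j+1}$ elements in every coset of every subgroup of order at most $h$. A cyclic group has at most $h$ such subgroups. A random support therefore lies outside $\M$ with probability at most $1/n+h2^hn^{1-\eta2^{j+1}}=o(1)$. The union of two members of $\M$ has fewer than $2^{j+2}$ elements in each of these cosets. By Lemma \ref{two} it has $\zeta_h\le1-2^{-j-1}=1-2\alpha-\epsilon$. Lemma \ref{decoder} now gives the first assertion.

For the second, let $t=2^{-j-2}n$. Let $H\subset H'$ be the subgroups of $\Gamma$ of orders $2^j$ and $2^{j+1}$, and fix $u\in H'\setminus H$. Since $2^j<1/\eta$, with probability $1-o(1)$ the support $S$ contains a coset $s+H$. The vector $F1_{s+H'}$ has exactly $2t$ nonzero entries, so it equals $e_2-e_1$ with $\|e_1\|_0,\|e_2\|_0\le t$. Then
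\[
F1_{s+H}+e_1=F(-1_{s+u+H})+e_2,
\]
and no decoder can defend both $S$ and $S+u$. These two sets have the same distribution, so each is defended with probability at most $1/2+o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{dense}}]
With probability $1-o(1)$, the support contains $\ell$ consecutive frequencies $s,\dots,s+\ell-1$. Let $f=\chi_s(1+\chi_1)^{\ell-1}$, so that $\|f\|_{L^2}\ge\ell^{-1/2}\|f\|_A=\ell^{-1/2}2^{\ell-1}$. Let $T$ be the set of residues of absolute value at most $\alpha n/4$. For large $n$ we have $|T|\le\alpha n$, and outside $T$ we have $|f|\le(2\cos(\pi\alpha/4))^{\ell-1}$.

Consider the input $y=f_{\overline T}$. It is a corruption of $f$ within the budget, so the decoder must return $F^*f$. It is also the uncorrupted signal with $\hat x=F^*y$, and for this signal \eqref{defend} gives $\|f\|_2\le(C+1)\|y\|_2$. Comparing the two bounds on $f$ proves the theorem.
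\end{proof}

\subsection{Known Supports and Basis Pursuit}
Let $F$ be the Fourier transform of any finite abelian group, for example the Hadamard transform, and let $S$ be a nonempty $\eta$-spread set that is known to the decoder. Let $d(S)$ be the least number of nonzero entries of a nonzero signal with spectrum in $S$. Exact recovery is impossible for integer budgets $t\ge d(S)/2$. Since $\zeta_h(S)\le1-d(S)/n$, Theorem \ref{up} and Lemma \ref{decoder}, with $\M=\{S\}$, give a converse. With probability at least $1-1/n$, the support is defended with budget $(d(S)-\epsilon n)/2$ and a constant depending only on $\eta$ and $\epsilon$.

Basis Pursuit cannot replace Algorithm \ref{LTS} in Theorem \ref{prime}. Take the DFT of large prime length and a signal $f$ with two frequencies of equal amplitude. The moduli of its entries are asymptotically distributed as a multiple of $|\cos|$. For $\alpha>1/3$, the set $T$ of its $\lfloor\alpha n\rfloor$ largest entries therefore carries more than half of its $\ell_1$-norm. If the adversary sets these entries to zero, then signal $0$ with noise $f_{\overline T}$ explains the observation, and has smaller $\ell_1$-norm in both components than the true pair.

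\section{Conclusion}\label{concl}
For almost every support of size at most $n^{1-\eta}$, a signal that is compressible in a Fourier or cosine basis of large prime side length can be stably recovered from any fixed fraction of adversarial corruptions below one half. For the Fourier transform of length $2^r$ the threshold is lower and falls in steps as the sparsity exponent grows. In both cases the only obstructions are exact zeros produced by small subgroups, because the diffuse part of every signal on a random spectrum is approximately a mixture of Gaussians.

We have not shown that these thresholds can be reached in polynomial time. Our proof also gives no explicit value for the error constant, and it would be interesting to know whether the exponential dependence on $1/\eta$ in Theorem \ref{dense} is the truth. Finally, the results do not cover supports that contain long blocks of consecutive frequencies, for which the attack in the proof of Theorem \ref{dense} applies.

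\end{document}
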